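\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\reals}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\Div}{\nabla\cdot}
\newcommand{\mesh}{\mathcal{T}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\curl}{curl}

\title{On the Generic Stability of the Quadratic Tetrahedron\\ with Constant Pressure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous quadratic displacements with piecewise constant pressure are a common
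discretization of nearly incompressible elasticity. In three dimensions the pair is known to be
unstable on some meshes and stable on a few specially constructed ones. We show that instability
is the exception. For a tetrahedral mesh of a Lipschitz polyhedron, subject only to a mild
combinatorial condition at the boundary, almost every position of the vertices is free of
spurious pressures. If the mesh is shape regular, its vertices can be moved by an arbitrarily
small fraction $\delta$ of the local mesh size, in expected linear time and without changing the
domain, so that the inf-sup constant is at least $c\delta^m$. Here $c$ and $m$ do not depend on
the number or the size of the elements. This holds for Neumann and for Dirichlet conditions. It
extends to the enriched Taylor--Hood element and to the quadratic Scott--Vogelius element on
Alfeld splits. For the Neumann problem on quasi-uniform meshes we prove in addition that a purely
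random perturbation prevents locking: for sufficiently regular solutions the mean square
displacement error has optimal order uniformly in the first Lam\'e constant, although the inf-sup
constant may tend to zero.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the approximation of nearly incompressible solids by ten-node tetrahedra. Let
the body $\Omega\subset\reals^3$ be a bounded, connected Lipschitz polyhedron. Its displacement
$u$ and pressure $p$ under a volume force $f$ and a surface force $g$ satisfy
\begin{equation}\label{eq:strong}
\begin{aligned}
-\Div\bigl(2\mu\epsilon(u)+pI\bigr)&=f &&\text{in }\Omega,\\
\Div u-\lambda^{-1}p&=0 &&\text{in }\Omega,\\
\bigl(2\mu\epsilon(u)+pI\bigr)n&=g &&\text{on }\partial\Omega.
\end{aligned}
\end{equation}
Here $\epsilon(u)$ is the symmetric gradient, $\mu>0$ is fixed and $0<\lambda\le\infty$. The
displacement is determined up to a rigid motion. Alongside this Neumann problem we consider the
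Dirichlet problem, in which $u=0$ on $\partial\Omega$.

Kuchta, Mardal and Mortensen \cite{KMM} construct preconditioners for \eqref{eq:strong} that are
robust in $\lambda$, using Taylor--Hood elements. In \cite[Remark 6.1]{KMM} they report that
$P_2$--$P_0$, which they regard as a stable Stokes pair, does not lead to bounds uniform in the
mesh size. They connect this with their way of enforcing orthogonality to the rigid motions. We
shall see that the rigid motions are harmless, and that what matters is the position of the mesh
vertices.

In two dimensions $P_2$--$P_0$ is stable because the flux through each edge can be adjusted with
an edge bubble \cite{BBF}. In three dimensions the face bubble is cubic and this argument is lost.
The element is nevertheless widely used in structural analysis. Stability has been proved on
special subdivisions of hexahedral meshes \cite{ZZ}, see also the discussion in \cite{Zhang24}.
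On the other hand, Diening, Storn and Tscherpel \cite{DST} exhibit a mesh with a spurious pressure.
We know of no stability result for unstructured tetrahedral meshes.

The missing face bubble also limits two pairs of second order. The Taylor--Hood element enriched
by piecewise constant pressures conserves mass on each cell. In three dimensions it is stable from
degree three on \cite{BCGG}, and it can be unstable in degree two \cite{DST}. The Scott--Vogelius
element is equivalent to the plain conforming displacement method. On Alfeld splits, where each
tetrahedron is cut into four, its stability is known from degree three on \cite{Zhang05,GN}.
Degree two has been treated on splits into twelve \cite{Zhang11}.

Our results hold for meshes of arbitrary connectivity, apart from a condition at the boundary
that is stated in \S\ref{sec:prelim}. For the Neumann problem the condition is that no interior
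edge joins two boundary vertices, and only interior vertices are moved. For the Dirichlet problem
the vertices inside a flat facet of $\Omega$ are also allowed to slide in that facet.
\begin{enumerate}
\item Outside a proper algebraic set of vertex positions, $P_2$--$P_0$ has no spurious pressure
(Theorem \ref{thm:generic}).
\item A shape regular mesh can be perturbed by at most $\delta$ times the local mesh size so that
the inf-sup constant is at least $c\delta^m$, with $c$ and $m$ depending only on $\Omega$ and the
shape regularity (Theorem \ref{thm:uniform}). The two quadratic pairs above are stable on the same
perturbed mesh (Corollary \ref{cor:pairs}).
\item For the Neumann problem on quasi-uniform meshes, independent random perturbations give all
three pairs a displacement error of optimal order in the mean square, uniformly in $\lambda$, when
the solution is sufficiently regular (Theorem \ref{thm:random}).
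\end{enumerate}

The proofs use vertex stars as macroelements, in the sense of Stenberg \cite{Stenberg}. The main
observation is that the pressure jumps around a vertex solve a linear system on a planar graph,
which resembles the equilibrium equations of a bar framework. When the vertex is sent to
infinity, the system becomes that of Kalai's hyperconnectivity matroid \cite{Kalai}. Generic
stability is thus a relative of Gluck's theorem that almost all triangulated spheres are rigid
\cite{Gluck}. We prove it by Whiteley's method of vertex splitting \cite{Whiteley}, which Nevo
\cite{Nevo} used for hyperconnectivity. Further arguments are needed for the vertices that the
boundary holds in special position. The passage from generic to uniform statements by small local
moves is modelled on sliver removal in mesh generation \cite{Sliver}.

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and gives two
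examples of instability. Generic meshes are treated in \S\ref{sec:generic} and uniform stability
in \S\ref{sec:uniform}. Random perturbations are the subject of \S\ref{sec:random}, and
\S\ref{sec:fin} concludes. The appendix determines the inf-sup constant on the standard structured
mesh of a box.

\section{Preliminaries}\label{sec:prelim}
We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(\Omega)$, and
$\norm{\cdot}_s$, $\abs{\cdot}_s$ for the norm and seminorm of $H^s(\Omega)$. The space of rigid
motions is $Z$. On its $L^2$ orthogonal complement $Z^\perp$ in $[H^1(\Omega)]^3$, Korn's
inequality $\norm{v}_1\le C\norm{\epsilon(v)}$ holds.

Let $\mesh$ be a conforming tetrahedral mesh of $\Omega$ in which the ratio of diameter to
inradius is at most $\kappa$ for every cell. Unless stated otherwise, $c$ and $C$ are positive
constants that depend only on $\Omega$ and $\kappa$. The position of a vertex $a$ is $x_a$, and
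$h_a$ is the smallest diameter of a cell at $a$. The diameter of a face $F$ is $h_F$ and the
midpoint of an edge $e$ is $x_e$. The \emph{link} of $a$ consists of the faces opposite to $a$ in
the cells that contain $a$. It is a triangulated sphere if $a$ is an interior vertex and a
triangulated disk otherwise. It has at most $C$ vertices.

We treat two cases. In each, $V_h$ is a space of continuous piecewise quadratic vector fields, and
each vertex $a$ has a linear space $\Lambda_a$ of admissible moves. For interior vertices
$\Lambda_a=\reals^3$.
\begin{itemize}
\item[(N)] No boundary condition is imposed on $V_h$, and $\Lambda_a=\{0\}$ for all boundary
vertices. We assume that every interior edge has an interior endpoint.
\item[(D)] The fields in $V_h$ vanish on $\partial\Omega$. For vertices on an edge of $\Omega$,
corners included, $\Lambda_a=\{0\}$. For the other boundary vertices $\Lambda_a$ is the tangent
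plane. We assume that every cell and every interior face has an interior vertex. We also assume
that, in the link of each interior vertex, the vertices on edges of $\Omega$ induce a graph
without cycles.
\end{itemize}
Any mesh satisfies (N) after the offending edges have been bisected. To obtain (D) from a
sufficiently fine mesh, first bisect the mesh edges that have both ends on edges of $\Omega$
without lying in one. Then insert the centroid of each interior face that has no interior vertex.
Both procedures subdivide a cell a bounded number of times and so preserve shape regularity.

For $\xi$ in the convex set
\[
\Xi_\delta=\prod_a\{\xi_a\in\Lambda_a;\ \abs{\xi_a}\le\delta\}
\]
let $\mesh(\xi)$ be the mesh with the connectivity of $\mesh$ and the vertices
$x_a(\xi)=x_a+h_a\xi_a$. The piecewise affine map that moves the vertices has gradient
$I+O(\delta)$ and preserves the facets of $\Omega$. Hence there is
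$\delta_0=\delta_0(\Omega,\kappa)\in(0,1]$ such that, for $\delta\le\delta_0$, $\mesh(\xi)$ is a
mesh of $\Omega$ with shape constant at most $2\kappa$. We always assume $0<\delta\le\delta_0$,
and finite element spaces are understood on $\mesh(\xi)$.

Let $P_0$ be the piecewise constants and $\Pi_0$ the $L^2$ projection onto them. The inf-sup
constant of a pair of spaces is
\[
\beta(V_h,Q_h)=\inf_{q\in Q_h}\sup_{v\in V_h}\frac{(q,\Div v)}{\norm{q}\,\norm{v}_1},
\]
where $q$ has mean zero in case (D).

Fix a unit normal $n_F$ on each face. Extend $q\in P_0$ by zero outside $\Omega$, and let $[q]_F$
be its value behind $F$ minus its value on the side to which $n_F$ points. The edge midpoint rule
is exact for quadratics on a triangle, so the divergence theorem gives
\begin{equation}\label{eq:edge}
(q,\Div v)=\sum_F[q]_F\int_F v\cdot n_F=\sum_e r_e(q)\cdot v(x_e),\qquad
r_e(q)=\frac13\sum_{F\supset e}[q]_F\abs{F}n_F,
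\end{equation}
for all $v\in V_h$. The element therefore sees a pressure only through the vectors $r_e(q)$.
Symmetry of the mesh can make them vanish, as the next two examples show.

\begin{example}[cf.\ \cite{DST}]\label{ex:oct}
Suppose that the mesh contains the octahedron $\abs{x_1}+\abs{x_2}+\abs{x_3}\le h$, cut into eight
cells by the coordinate planes. Let $q=\operatorname{sign}(x_1x_2x_3)$ there and $q=0$ elsewhere.
Only the part of $v_1$ that is even in $x_1$ and odd in $x_2$ and $x_3$ contributes to
$(q,\partial_1v_1)$. On each cell this part is a multiple of $x_2x_3$, so the contribution is
zero. The other components are alike, and $(q,\Div v)=0$ for all $v\in V_h$.
\end{example}

\begin{example}\label{ex:freudenthal}
The Freudenthal mesh of a box, with six tetrahedra in each cube of a uniform grid, is the default
in many codes. With Neumann conditions its inf-sup constant has exact order $h$, see Proposition
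\ref{prop:freudenthal}. On such meshes the loss of uniformity reported in \cite{KMM} must
therefore occur however the rigid motions are handled.
\end{example}

The examples raise three questions. (i) Can the connectivity of a mesh force a spurious pressure?
(ii) If not, can a mesh be repaired with a constant that is independent of its size? (iii) What
happens on an irregular mesh that nobody has repaired? We take them in turn.

\section{Generic meshes}\label{sec:generic}
Fix a vertex $a$ and put $y_b=(x_b(\xi)-x_a(\xi))/h_a$ for the vertices $b$ of its link. An edge
$bc$ of the link corresponds to the face $F=abc$. Set $\omega_{bc}=[q]_F$ if $y_b\times y_c$ has
the direction of $n_F$, and $\omega_{bc}=-[q]_F$ otherwise. Then $\omega_{cb}=-\omega_{bc}$. For
fixed $b$ the vectors $y_b\times y_c$ all turn the same way about the edge $ab$, so the jumps
telescope. Together with \eqref{eq:edge} this gives
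\begin{equation}\label{eq:link}
\sum_c\omega_{bc}=0,\qquad y_b\times\sum_c\omega_{bc}\,y_c=6h_a^{-2}\,r_{ab}(q),
\end{equation}
where $c$ runs over the neighbours of $b$ in the link. This is also true for boundary edges $ab$,
since $q=0$ outside $\Omega$.

We study \eqref{eq:link} abstractly. Let $G$ be a simple graph with a point $y_b\in\reals^3$ and a
direction $d_b\in\reals^3$ at each vertex. For antisymmetric functions $\omega$ on its edges
define
\begin{equation}\label{eq:R}
(\bR\omega)_b=\Bigl(\sum_c\omega_{bc},\ d_b\times\sum_c\omega_{bc}\,y_c\Bigr).
\end{equation}
We use \emph{central} directions $d_b=y_b$ and \emph{parallel} directions $d_b=d\neq0$. The graph
is \emph{independent} at the given points if $\bR$ is injective. Subgraphs of an independent graph
are independent.

Some vertices will be \emph{fixed}, while the others are \emph{free} to take any position. The
determinant of $\bR^\top\bR$ is a polynomial in the free points. So if $G$ is independent for one
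choice of them, it is independent for \emph{generic} choices, that is, outside a proper algebraic
set. The one choice need not come from a mesh.

We say that $b$ \emph{resolves} a set of at most three points if $d_b\ne0$ and their projections
along $d_b$ are affinely independent. The following consequence of \eqref{eq:R} is used
repeatedly.
\begin{itemize}
\item[(P)] If $(\bR\omega)_b=0$, and the neighbours $c$ with $\omega_{bc}\neq0$ belong to a set
whose points are resolved by $b$, then $\omega_{bc}=0$ for all $c$.
\end{itemize}

\begin{lemma}[Vertex splitting]\label{lm:split}
Let the directions be central or parallel, and let the ends of an edge $bb'$ have exactly two
common neighbours $c_1,c_2$. Suppose that the graph obtained by contracting $b'$ into $b$ is
independent, and that $b$ resolves $y_b,y_{c_1},y_{c_2}$. Then $G$ is independent with
$y_{b'}=y_b$.
\end{lemma}
\begin{proof}
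Let $\bR\omega=0$. On the contracted graph put $\bar\omega_{bc}=\omega_{bc}+\omega_{b'c}$, absent
edges counting as zero, and let $\bar\omega=\omega$ on the other edges. The equations at the
vertices $c\ne b$ hold for $\bar\omega$ because $y_{b'}=y_b$. The equation at $b$ is the sum of
the equations for $\omega$ at $b$ and $b'$, in which the edge $bb'$ cancels. Hence
$\bar\omega=0$. Thus $\omega$ is supported on the five edges $bb'$, $bc_i$, $b'c_i$, and
$\omega_{b'c_i}=-\omega_{bc_i}$. Now (P) at $b$ gives $\omega=0$.
\end{proof}

In a triangulated sphere or disk, a cycle of length three that does not bound a face is called a
\emph{separating triangle}. If an edge between interior vertices lies in no separating triangle,
its ends have exactly two common neighbours. Contracting it gives again a triangulated sphere or
disk, provided that the sphere had at least five vertices.

The first of the next two lemmas is meant for interior vertices of the mesh. Without fixed
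vertices it is the known independence of planar graphs in the hyperconnectivity matroid, see
\cite{Kalai,Nevo}.

\begin{lemma}\label{lm:sphere}
Let $G$ be a triangulated sphere with parallel directions $d$. Suppose that the fixed vertices
induce a forest and that their points have distinct projections along $d$. Then $G$ is
generically independent.
\end{lemma}
\begin{proof}
At generic positions, any three points of which at least one is free are resolved. Every cycle
contains a free vertex. In particular every vertex has a free neighbour, and every vertex of
degree three resolves its neighbours. By (P) this proves the lemma for the tetrahedron.

Let $G$ have at least five vertices. We argue by induction, and it suffices to find one of two
things. The first is an edge between free vertices that lies in no separating triangle. We then
contract it, which leaves the forest unchanged, and apply Lemma \ref{lm:split}. The second is a
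vertex of degree three. We then remove it and apply (P).

Edges between free vertices exist. If each of them lies in a separating triangle, choose a
separating triangle with at least two free vertices, and one of its two sides, so that the number
of vertices strictly inside that side is minimal. This number is positive. No inner vertex is
free, since the edge to one of its free neighbours would lie in a separating triangle with a
smaller side. The inner vertices therefore induce a forest, which has an isolated vertex or two
leaves. By planarity, at most one inner vertex is adjacent to all three corners of the triangle.
Hence some inner vertex has degree three in $G$.
\end{proof}

A boundary vertex of the mesh cannot be sent to infinity, and the rim of its link is typically
coplanar with it. This case needs a different argument.

\begin{lemma}\label{lm:disk}
Let $G$ be a triangulated disk with central directions, whose fixed vertices are those of its
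boundary cycle. Suppose that the fixed points are distinct and nonzero, and that
\begin{equation}\label{eq:nofold}
y_b\times(y_c-y_{c'})\neq0
\end{equation}
whenever $c\neq c'$ are fixed neighbours of a fixed vertex $b$. Then $G$ is generically
independent.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to the case where the free vertices induce a forest.} A cycle of free
vertices encloses only free vertices, and hence a face with three free vertices. We claim that
some edge of such a face lies in no separating triangle. If no separating triangle has two free
vertices, this is clear. Otherwise take one with free vertices $b,c_1$ that encloses as few
vertices as possible. The face inside it on the edge $bc_1$ has an enclosed, and therefore free,
third vertex $b'$. By minimality $bb'$ lies in no separating triangle, which proves the claim.

We thus have an edge $bb'$ between free vertices with exactly two common neighbours $c_1,c_2$, of
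which $c_1$ is free. Generically $\det(y_b,y_{c_1},y_{c_2})\ne0$, which says that $b$ resolves
$y_b,y_{c_1},y_{c_2}$. Contracting $bb'$ changes neither the fixed vertices nor the edges between
them. By Lemma \ref{lm:split} and induction we may assume that the free vertices induce a forest.

\emph{Step 2: the forest case.} At generic positions each vertex resolves any two of its
neighbours, and any three of which at least one is free. For a fixed vertex this follows from
\eqref{eq:nofold}. For a free vertex it holds because the points are distinct and its direction
is generic.

Suppose that $\bR\omega=0$ with $\omega\ne0$, and let $H$ be the graph formed by the edges on
which $\omega\neq0$. By (P), a vertex of $H$ has degree at least three in $H$, and at least four
if it has a free neighbour in $H$. Consequently,
\begin{equation}\label{eq:three}
\text{in $H$, a vertex with at most one free neighbour has at least three fixed neighbours.}
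\end{equation}

Draw $H$ in a round disk, with the fixed vertices on the circle and the edges inside. A
\emph{crosscut} is an edge of $H$ between fixed vertices, or a path in $H$ of the form
fixed--free--fixed. It divides the disk into two \emph{sides}, each taken with its open arc of the
circle and without the crosscut. Let $W$ be the whole disk or a side of a crosscut, and suppose
that $W$ contains a vertex of $H$. We show that some side contains fewer vertices of $H$ than $W$,
but still at least one. Since this cannot go on forever, the lemma follows.

There is a vertex $b$ of $H$ in $W$ with at most one free neighbour in $H$. If $W$ contains no
free vertex of $H$, any vertex in $W$ will do, since the crosscut has at most one. Otherwise the
free vertices in $W$ and on the crosscut induce a forest. A component that meets $W$ is a single
vertex or has two leaves, so it has a vertex of degree at most one in $W$.

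By \eqref{eq:three}, $b$ has three fixed neighbours $c_1,c_2,c_3$, in this order along the closed
arc of $W$. If $W$ is the whole disk, we cut the circle at a point that is not a vertex to define
the order. If $b$ is free, the crosscut $c_1bc_3$ has a side within $W$ that contains $c_2$. If $b$
is fixed, two of the $c_i$ lie on the same side of $b$ along the arc. The edge from $b$ to the
farther one then has a side within $W$ that contains the nearer one. In both cases the new side
does not contain $b$.
\end{proof}

We now attach graphs $G_a$ to the vertices of the mesh. In case (D), $G_a$ is the link of $a$ if
$a$ is an interior vertex, and it is empty otherwise. In case (N), $G_a$ is the link of $a$ if $a$
is a boundary vertex. For an interior vertex it is the subgraph of the link induced by the
interior vertices of the mesh. Let $\bR_a(\xi)$ be the matrix \eqref{eq:R} of $G_a$ with
$d_b=y_b=(x_b(\xi)-x_a(\xi))/h_a$, and put
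\[
\tau_a(\xi)=\min_{\abs{\omega}=1}\abs{\bR_a(\xi)\omega},\qquad
D_a(\xi)=\det\bigl(\bR_a(\xi)^\top\bR_a(\xi)\bigr).
\]
If $G_a$ has no edges we set $\tau_a=D_a=1$. The polynomial $D_a$ involves only the moves of $a$
and its neighbours, and its degree is at most some $m=m(\kappa)\geq1$.

\begin{lemma}\label{lm:poly}
In cases (N) and (D), $\sup_{\Xi_\delta}D_a\ge c\,\delta^m$ for every vertex $a$.
\end{lemma}
\begin{proof}
We first show that $D_a$ does not vanish identically on $\prod_b\Lambda_b$.

Let $a$ be an interior vertex in case (D), and call a vertex $b$ of its link fixed if
$\Lambda_b=\{0\}$. Choose $d$ transversal to the facets of $\Omega$ and such that the fixed
vertices have distinct projections. With parallel directions, the matrix \eqref{eq:R} depends only
on the projections of the points, and a vertex that moves in a plane transversal to $d$ attains
every projection. By Lemma \ref{lm:sphere} there are points $z_b\in x_b+\Lambda_b$ at which the
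link is independent for the direction $d$. Now place $a$ at $-td$. The kernel of \eqref{eq:R} is
unchanged when the points are translated or scaled, or when the directions are scaled. So the
kernel of $\bR_a$ is the one for the points $z_b$ and the directions $d+z_b/t$. It is trivial for
large $t$.

For an interior vertex in case (N), apply the same argument to the whole link with all vertices
free, and pass to the subgraph $G_a$. The matrix of $G_a$ involves only interior vertices.

Let $a$ be a boundary vertex in case (N). An inner vertex $b$ of its link is the end of an
interior edge $ab$, so $\Lambda_b=\reals^3$ by assumption. Condition \eqref{eq:nofold} holds
because the distinct faces $abc$ and $abc'$ do not overlap. Hence Lemma \ref{lm:disk} applies.

To obtain a uniform bound, translate and scale so that $x_a=0$ and $h_a=1$. There are finitely
many possible links and choices of the spaces $\Lambda_b$. The ratios $h_b/h_a$ lie in an interval
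$[c,C]$. So do the distances between distinct vertices of the star of $a$, because their distance
within $\overline\Omega$ is bounded below by shape regularity and $\Omega$ is Lipschitz. The angle
between two faces with a common edge is bounded below, by shape regularity inside $\Omega$ and by
the dihedral angles of $\Omega$ outside. Hence the vectors in \eqref{eq:nofold} have length at
least $c$.

These inequalities define a compact set of configurations. The arguments above apply to each of
them, whether or not it comes from a mesh, and the coefficients of $D_a$ depend continuously on
the configuration. So the largest coefficient of $D_a$ has modulus at least $c$. The claim follows
by scaling $\xi$ and by equivalence of norms on polynomials of bounded degree.
\end{proof}

The next lemma supplies a substitute for the missing face bubble. For $0<\gamma\le1$, call a face
\emph{$\gamma$-good} if $\tau_a\geq\gamma$ at its three vertices and at all their neighbours.

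\begin{lemma}\label{lm:flux}
Let $F$ be a $\gamma$-good face of $\mesh(\xi)$, interior in case (D). There is $w_F\in V_h$,
supported in the cells that contain a vertex of $F$ or one of its neighbours, such that
\[
(q,\Div w_F)=[q]_F\quad\forall q\in P_0,\qquad \norm{w_F}_1\le C\gamma^{-2}h_F^{-3/2}.
\]
\end{lemma}
\begin{proof}
We claim that
\begin{equation}\label{eq:jump}
\abs{[q]_F}\le C\gamma^{-2}h_F^{-2}\Bigl(\sum_{e\in E_F}\abs{r_e(q)}^2\Bigr)^{1/2}
\qquad\forall q\in P_0,
\end{equation}
where $E_F$ is a set of edges at the vertices of $F$ and their neighbours, all of them interior in
case (D).

In case (D) let $a$ be an interior vertex of $F$. In case (N) let $a$ be a boundary vertex of $F$,
if there is one. Then $G_a$ is the whole link, and \eqref{eq:link} gives \eqref{eq:jump} with the
edges at $a$ and with $\gamma^{-1}$ in place of $\gamma^{-2}$.

It remains to consider a face with three interior vertices in case (N). Let $a$ be one of them,
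so that $F$ corresponds to an edge of $G_a$. Write \eqref{eq:link} at the vertices $b$ of $G_a$,
and move to the right the terms in which $c$ is a boundary vertex. These terms are jumps across
faces with the boundary vertex $c$, where $\tau_c\geq\gamma$, so they have just been estimated.
Using $\tau_a\ge\gamma$ we obtain \eqref{eq:jump}.

By \eqref{eq:jump}, $[q]_F$ is a bounded linear function of $(r_e(q))_{e\in E_F}$. Hence
$[q]_F=\sum_{e\in E_F}r_e(q)\cdot v_e$ for some vectors with $\abs{v_e}\le C\gamma^{-2}h_F^{-2}$.
Let $w_F$ have the values $v_e$ at the midpoints of these edges and vanish at all other nodes.
The lemma follows from \eqref{eq:edge} and scaling.
\end{proof}

\begin{theorem}\label{thm:generic}
Assume (N) or (D). For all $\xi\in\Xi_\delta$ outside the zero set of a nonzero polynomial, and in
particular for almost all $\xi$, the following holds on $\mesh(\xi)$. If $q\in P_0$ and
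$(q,\Div v)=0$ for all $v\in V_h$, then $q=0$ in case (N) and $q$ is constant in case (D).
\end{theorem}
\begin{proof}
The polynomial $\prod_aD_a$ is nonzero by Lemma \ref{lm:poly}. Where it does not vanish, all faces
are $\gamma$-good for some $\gamma>0$. By Lemma \ref{lm:flux}, $[q]_F=0$ on all faces in case (N)
and on all interior faces in case (D).
\end{proof}

\section{Uniform stability}\label{sec:uniform}
A bound independent of the mesh requires all stars to stay away from degeneracy at the same time.
Let $\mathbb{P}$ be the uniform probability measure on $\Xi_\delta$. Under it the moves $\xi_a$
are independent.

\begin{lemma}\label{lm:small}
Assume (N) or (D). There is $c>0$ such that, for $0<\theta<1$ and
$\gamma=(c\,\theta\delta)^{m/2}\le 1$, every vertex satisfies $\mathbb{P}(\tau_a<\gamma)\le\theta$.
\end{lemma}
\begin{proof}
We use the Remez inequality of Brudnyi and Ganzburg \cite{BG}. For a polynomial $D$ of degree at
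most $m$, a convex body $K\subset\reals^N$ and a subset $E\subset K$ of positive measure,
\[
\sup_K\abs{D}\le\bigl(4N\abs{K}/\abs{E}\bigr)^m\sup_E\abs{D}.
\]
Take $D=D_a$, which depends on $N\le C$ variables, and $E=\{\tau_a<\gamma\}$. The size and the
entries of $\bR_a$ are bounded, so $D_a\le C\gamma^2$ on $E$. Lemma \ref{lm:poly} now gives
$\mathbb{P}(E)\le C\gamma^{2/m}/\delta$.
\end{proof}

\begin{theorem}\label{thm:uniform}
Let $\mesh$ satisfy (N) or (D), and let $0<\delta\le\delta_0$. There is $\xi\in\Xi_\delta$ such
that on $\mesh(\xi)$
\[
\beta(V_h,P_0)\ge c\,\delta^m,
\]
with $c=c(\Omega,\kappa)$ and $m=m(\kappa)$. A randomized algorithm finds such a $\xi$ with an
expected number of operations proportional to the number of vertices.
\end{theorem}
\begin{proof}
Each event $\{\tau_a<\gamma\}$ shares variables with at most $\nu=\nu(\kappa)$ others. Take
$\theta=1/(\mathrm{e}(\nu+1))$ and $\gamma$ from Lemma \ref{lm:small}. Draw $\xi$ at random and,
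as long as some vertex has $\tau_a<\gamma$, draw new moves for that vertex and its neighbours. We
use the algorithmic local lemma of Moser and Tardos \cite{MT}: if each of $n$ events has
probability at most $1/(\mathrm{e}(\nu+1))$ and shares variables with at most $\nu$ others, this
procedure avoids all of them after at most $n/\nu$ expected steps. In each step a bounded number
of matrices of bounded size has to be examined.

On the resulting mesh all faces are $\gamma$-good. Let $S$ be the Scott--Zhang operator onto $V_h$
\cite{SZ}. For $v\in[H^1(\Omega)]^3$, with zero trace in case (D), define
\[
\mathcal{F}v=Sv+\sum_F\Bigl(\int_F(v-Sv)\cdot n_F\Bigr)w_F ,
\]
where boundary faces are omitted in case (D). By Lemma \ref{lm:flux},
$(q,\Div\mathcal{F}v)=(q,\Div v)$ for all $q\in P_0$. The coefficient of $w_F$ is at most
$Ch_F^{3/2}$ times the $L^2$ norm of $\nabla v$ on a patch around $F$, and the supports of the
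$w_F$ have bounded overlap. Hence $\norm{\mathcal{F}v}_1\le C\gamma^{-2}\norm{v}_1$. The
continuous inf-sup condition and Fortin's lemma \cite{BBF} give
$\beta\ge c\gamma^2\geq c\,\delta^m$.
\end{proof}

No quasi-uniformity was used. The bound has to deteriorate as $\delta\to0$, since
$\beta\le C(h+\delta)$ on every $\delta$-perturbation of the Freudenthal mesh, see Proposition
\ref{prop:freudenthal}.

\begin{remark}[Preconditioning the singular problem]
In case (N) let $q\in P_0$ and $\eta\in Z$. Theorem \ref{thm:uniform} gives $v\in V_h$ with
$\Pi_0\Div v=q$ and $\norm{v}_1\le C\delta^{-m}\norm{q}$. Since $Z\subset V_h$ and rigid motions
are divergence free, we may take $v\in Z^\perp$. Then
\[
(q,\Div(v+\eta))+(\eta,v+\eta)=\norm{q}^2+\norm{\eta}^2 .
\]
This is the discrete form of the inf-sup condition in \cite[Lemma 6.1]{KMM}. On $\mesh(\xi)$ the
block diagonal preconditioner of \cite[\S6]{KMM}, applied to $P_2$--$P_0$, is therefore robust in
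the mesh size and in $\lambda\ge\mu$.
\end{remark}

\subsection{Two pairs of second order}
Let $(\widetilde V_h,Q_h)$ be one of the following pairs on $\mesh(\xi)$.
\begin{itemize}
\item[(a)] The pair $\widetilde V_h=V_h$, $Q_h=P_0$ considered so far.
\item[(b)] The enriched Taylor--Hood pair. Here $\widetilde V_h=V_h$, and $Q_h$ is the sum of
$P_0$ and the continuous piecewise linear functions.
\item[(c)] The quadratic Scott--Vogelius pair on the Alfeld split. Each cell is cut into four at
its centroid. On the split mesh, $\widetilde V_h$ consists of the continuous piecewise quadratic
fields, with the boundary condition of $V_h$, and $Q_h$ of the discontinuous piecewise linear
functions.
\end{itemize}
In (c) we have $\Div\widetilde V_h\subset Q_h$, so the mixed method is the conforming
displacement method. The projection $\Pi_0$ always refers to the unsplit mesh.

\begin{lemma}\label{lm:local}
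For each of the three pairs there is a subspace $W_h\subset\widetilde V_h$ with
$\Pi_0\Div W_h=0$ such that
\[
\norm{q-\Pi_0q}\le C\sup_{w\in W_h,\ \norm{w}_1\le1}(q,\Div w)\qquad\forall q\in Q_h .
\]
\end{lemma}
\begin{proof}
For (a) take $W_h=\{0\}$.

For (b) we use tangential edge bubbles, as in \cite{DST}. For an edge $e=ab$ let $t_e$ be the edge
vector and $\phi_a,\phi_b$ the hat functions. Let $W_h$ be spanned by the fields
$\phi_a\phi_bt_e$, with interior edges only in case (D). Their normal components vanish on all
faces, so $\Pi_0\Div W_h=0$. The number $t_e\cdot\nabla q$ is the same on all cells at $e$, and we
put $w=-\sum_e(t_e\cdot\nabla q)\phi_a\phi_bt_e$. Every cell $T$ has three admissible edges with a
common vertex. Integration by parts on each cell and scaling give
\[
(q,\Div w)\ge c\sum_Th_T^2\norm{\nabla q}_{L^2(T)}^2,\qquad
\norm{w}_1^2\le C\sum_Th_T^2\norm{\nabla q}_{L^2(T)}^2,
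\]
where $h_T$ is the diameter of $T$. Poincar\'e's inequality completes the argument.

For (c) let $W_h$ consist of the fields that vanish on the boundary of every unsplit cell. Guzm\'an
and Neilan \cite{GN} prove the following for every degree $k\ge1$. On the Alfeld split of a simplex
$T$, each piecewise polynomial $r$ of degree $k-1$ with mean zero is the divergence of a continuous
piecewise polynomial field $w$ of degree $k$ that vanishes on $\partial T$, and
$\norm{w}_{H^1(T)}\le C\norm{r}_{L^2(T)}$. We apply this with $k=2$ and $r=q-\Pi_0q$.
\end{proof}

\begin{corollary}\label{cor:pairs}
On the mesh of Theorem \ref{thm:uniform}, the pairs (b) and (c) also satisfy
$\beta(\widetilde V_h,Q_h)\ge c\,\delta^m$.
\end{corollary}
\begin{proof}
Let $q\in Q_h$, with mean zero in case (D), and let $M$ be the supremum of $(q,\Div v)$ over the
unit ball of $\widetilde V_h$. Lemma \ref{lm:local} gives $\norm{q-\Pi_0q}\le CM$. Since
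$V_h\subset\widetilde V_h$, Theorem \ref{thm:uniform} gives
$c\,\delta^m\norm{\Pi_0q}\le M+\sqrt3\norm{q-\Pi_0q}\le CM$.
\end{proof}

\section{Nearly incompressible materials on random meshes}\label{sec:random}
We now draw $\xi$ once from $\mathbb{P}$ and do not inspect the result. The inf-sup constant may
then tend to zero. Indeed, suppose that the meshes contain a growing number of disjoint interior
copies of the octahedron of Example \ref{ex:oct}. For any $\varepsilon>0$, with probability tending
to one, some copy has $\abs{\xi_a}\le\varepsilon$ at all seven vertices, and then
$\beta\le C\varepsilon$. We show that the displacement does not suffer. The degenerate stars form
small clusters, and on each cluster the solution can be replaced by one divergence free
polynomial, which satisfies every constraint there exactly.

Throughout this section we assume (N), and that $\mesh$ is quasi-uniform with mesh size $h$.
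Constants may also depend on the quasi-uniformity, on $\delta$ and on $\mu$. They do not depend on
$h$ or $\lambda$.

\begin{lemma}\label{lm:approx}
Let $s\in\{2,3\}$ and let $u\in[H^s(\Omega)]^3$ be divergence free. Then
\[
\mathbb{E}\,\min\bigl\{\norm{u-v}_1^2;\ v\in V_h,\ \Pi_0\Div v=0\bigr\}\le Ch^{2s-2}\norm{u}_s^2 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: extension.} Extend $u$ boundedly to a field in $H^s(\reals^3)$ with compact support
in a large ball $B_0$. On each component $O$ of $B_0\setminus\overline\Omega$, the divergence of
the extension belongs to $H^{s-1}_0(O)$. Subtract from it a multiple of a fixed function in
$C_c^\infty(O)$ to make its mean zero. On a Lipschitz domain the divergence has a bounded right
inverse from such functions to $[H^s_0(O)]^3$, see \cite{CM}. Correcting the extension with it, we
may assume that $\norm{u}_{H^s(\reals^3)}\le C\norm{u}_s$, and that $\Div u=0$ within a distance
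$\rho=\rho(\Omega)>0$ of $\Omega$.

\emph{Step 2: clusters.} Call a vertex \emph{bad} if $\tau_a<\gamma$, with $\gamma$ chosen below.
Fix $L\le C$ such that, for all $a$ and all $\xi\in\Xi_\delta$, the ball $B(x_a,Lh)$ contains the
cells of $\mesh(\xi)$ at $a$ and at its neighbours. Every face that is not $\gamma$-good lies in
such a ball about a bad vertex. Join two vertices when $\abs{x_a-x_b}\le4Lh$. This graph has
degree at most $\nu\le C$. A \emph{cluster} is a component of its subgraph of bad vertices.

The graph has at most $(\mathrm{e}\nu)^k$ connected sets of $k$ vertices through a given vertex.
Each of them contains at least $k/(\nu+1)$ vertices no two of which are joined. The events that
these vertices are bad depend on disjoint sets of moves, so they are independent. Choose $\theta$
with $\mathrm{e}\nu\,\theta^{1/(\nu+1)}\le\frac12$, and take $\gamma$ from Lemma \ref{lm:small}.
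Then
\begin{equation}\label{eq:tail}
\mathbb{P}(a\text{ belongs to a cluster of $k$ vertices})\le2^{-k}.
\end{equation}
In particular, the probability that some cluster has $4Lkh>\rho$ is at most
$Ch^{-3}2^{-\rho/(4Lh)}\le Ch^4$. On that event we take $v=0$. From now on suppose that it does
not occur.

\emph{Step 3: modification of $u$.} Let $U$ be a cluster of $k$ vertices and let $a\in U$. Choose a
smooth function $\chi_U$ that equals one near the closed balls of radius $Lh$ about the vertices of
$U$, is supported in the open balls of radius $2Lh$, and satisfies $\abs{\nabla^j\chi_U}\le Ch^{-j}$
for $j\le4$. The supports for different clusters are disjoint. The support of $\chi_U$ lies in the
ball $B_U=B(x_a,R)$ with $R=4Lkh\le\rho$, on which $u$ is divergence free.

Let $\pi_U$ be the averaged Taylor polynomial of $u$ of degree $s-1$ on $B_U$. It is divergence
free, since averaged Taylor polynomials commute with differentiation \cite{BS}. On a ball, the curl
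has a bounded right inverse from divergence free $H^s$ fields to $H^{s+1}$ fields \cite{CM}. With
the Bramble--Hilbert lemma and scaling we obtain $\psi_U$ such that
\[
u-\pi_U=\curl\psi_U\ \text{ on }B_U,\qquad
\abs{\psi_U}_{H^j(B_U)}\le CR^{s+1-j}\abs{u}_{H^s(B_U)},\quad0\le j\le s+1 .
\]
Put $\tilde u=u-\sum_U\curl(\chi_U\psi_U)$. This field is divergence free in $\Omega$. On every
face that is not $\gamma$-good it coincides with one of the $\pi_U$, a polynomial of degree at
most two. By the Leibniz rule and the disjointness of the supports,
\begin{equation}\label{eq:X}
h^{2-2s}\norm{u-\tilde u}_1^2+\abs{u-\tilde u}_s^2\le CX,\qquad
X=\sum_U(\#U)^{2s+2}\abs{u}_{H^s(B_U)}^2 .
\end{equation}

\emph{Step 4: the discrete field.} Let $I_h$ be quadratic Lagrange interpolation on $\mesh(\xi)$,
and set
\[
v=I_h\tilde u+\sum_{F\ \gamma\text{-good}}\Bigl(\int_F(\tilde u-I_h\tilde u)\cdot n_F\Bigr)w_F .
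\]
On the other faces $\tilde u=I_h\tilde u$. Hence $(q,\Div v)=(q,\Div\tilde u)=0$ for all
$q\in P_0$. The coefficient of $w_F$ is at most $Ch^{s+1/2}\abs{\tilde u}_{H^s(T)}$, where $T$ is a
cell at $F$. Lemma \ref{lm:flux} gives $\norm{\tilde u-v}_1\le Ch^{s-1}\abs{\tilde u}_s$, and with
\eqref{eq:X}
\[
\norm{u-v}_1^2\le Ch^{2s-2}\bigl(\abs{u}_s^2+X\bigr).
\]
For fixed $k$, each point of $\reals^3$ lies in at most $Ck^3$ of the balls $B(x_a,4Lkh)$. So by
\eqref{eq:tail}
\[
\mathbb{E}X\le\sum_{k\geq1}\sum_a2^{-k}k^{2s+2}\abs{u}^2_{H^s(B(x_a,4Lkh))}
\le C\sum_{k\ge1}2^{-k}k^{2s+5}\norm{u}_s^2\le C\norm{u}_s^2 .\qedhere
\]
\end{proof}

Let the load $l(v)=(f,v)+\int_{\partial\Omega}g\cdot v$ vanish on $Z$, and let $(u,p)$ be the weak
solution of \eqref{eq:strong} with $u\in Z^\perp$. The discrete problem seeks
$u_h\in\widetilde V_h\cap Z^\perp$ and $p_h\in Q_h$ such that
\begin{equation}\label{eq:discrete}
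\begin{aligned}
2\mu(\epsilon(u_h),\epsilon(v))+(p_h,\Div v)&=l(v)&&\forall v\in\widetilde V_h,\\
(q,\Div u_h)-\lambda^{-1}(p_h,q)&=0&&\forall q\in Q_h .
\end{aligned}
\end{equation}
The displacement $u_h$ exists and is unique on every mesh, also for $\lambda=\infty$.

\begin{theorem}\label{thm:random}
Let $\mesh$ be quasi-uniform and satisfy (N), and let $\xi$ be uniformly distributed in
$\Xi_\delta$. Put $s=2$ for the pair (a) and $s=3$ for the pairs (b) and (c). If
$u\in[H^s(\Omega)]^3$ and $p\in H^{s-1}(\Omega)$, then
\[
\bigl(\mathbb{E}\norm{u-u_h}_1^2\bigr)^{1/2}\le Ch^{s-1}\bigl(\norm{u}_s+\norm{p}_{s-1}\bigr),
\]
with $C$ independent of $h$ and of $\lambda\in(0,\infty]$.
\end{theorem}
\begin{proof}
Let $\Pi$ be the $L^2$ projection onto $Q_h$. For finite $\lambda$ put
$a_h(v,w)=2\mu(\epsilon(v),\epsilon(w))+\lambda(\Pi\Div v,\Pi\Div w)$. Eliminating $p_h$ from
\eqref{eq:discrete} gives $a_h(u-u_h,w)=-(p-\Pi p,\Div w)$ for all $w\in\widetilde V_h$. Take
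$w=v-u_h$ and use Korn's inequality for $u-u_h\in Z^\perp$. For any $v\in\widetilde V_h$ we find
\begin{equation}\label{eq:cea}
\norm{u-u_h}_1\le C\bigl(\norm{u-v}_1+\lambda^{1/2}\norm{\Pi\Div(u-v)}+\norm{p-\Pi p}\bigr).
\end{equation}
For $\lambda=\infty$ the same holds without the middle term, provided that $\Pi\Div v=0$. The last
term is at most $Ch^{s-1}\norm{p}_{s-1}$. If $\lambda\le1$, the choice $v=I_hu$ proves the theorem.

Let $\lambda>1$. The gradient of the Newtonian potential of a compactly supported extension of $p$
is a field $z$ with $\Div z=p$ in $\Omega$ and $\norm{z}_s\le C\norm{p}_{s-1}$. Then
$u_0=u-\lambda^{-1}z$ is divergence free. Let $v_0$ be the minimizer in Lemma \ref{lm:approx} for
$u_0$. For $q\in Q_h$ we have
\[
\abs{(q,\Div v_0)}=\abs{(q-\Pi_0q,\Div(v_0-u_0))}\le\sqrt3\,\norm{q-\Pi_0q}\,\norm{u_0-v_0}_1 .
\]
By Lemma \ref{lm:local} and duality there is $w_0\in W_h$ with $\Pi\Div w_0=\Pi\Div v_0$ and
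$\norm{w_0}_1\le C\norm{u_0-v_0}_1$. We use $v=v_0-w_0+\lambda^{-1}I_hz$ in \eqref{eq:cea}. Since
$\Pi\Div(u-v)=\lambda^{-1}\Pi\Div(z-I_hz)$, this gives
\[
\norm{u-u_h}_1\le C\bigl(\norm{u_0-v_0}_1+h^{s-1}\norm{p}_{s-1}\bigr),
\]
and Lemma \ref{lm:approx} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:fin}
Under the conditions (N) or (D), the connectivity of a tetrahedral mesh never forces a spurious
pressure for $P_2$--$P_0$. An arbitrarily small relative motion of the vertices makes the pair
uniformly stable, together with the enriched Taylor--Hood pair and the quadratic Scott--Vogelius
pair on Alfeld splits. The last of these is a conforming pure displacement method that is free of
locking and inherits Korn's inequality, a combination whose scarcity is noted in \cite[\S6]{KMM}.
For the Neumann problem on quasi-uniform meshes, a random motion already gives displacements of
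optimal order in the mean square.

The results have limits. The constant $c$ comes from a compactness argument, and we have not
optimized the exponent $m$, so the proofs do not say which $\delta$ is best in practice. The
perturbed meshes of a sequence are not nested. Theorem \ref{thm:random} is proved only for the
Neumann problem and gives no estimate for the pressure.

\appendix
\section{The inf-sup constant on Freudenthal meshes}
Let $\Omega$ be the unit cube and $h=1/n$. Other boxes are affine images of it, which changes only
the constants. The cells of the Freudenthal mesh have the vertices
\[
x,\quad x+he_i,\quad x+h(e_i+e_j),\quad x+h(e_i+e_j+e_k),
\]
where $x\in h\mathbb{Z}^3$ and $(i,j,k)$ is a permutation of $(1,2,3)$. We call $j$ the
\emph{class} of the cell. The point reflection in the midpoint of any edge maps the infinite mesh
onto itself. It reverses the permutation of each cell and so preserves its class.

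\begin{proposition}\label{prop:freudenthal}
Without boundary conditions on $V_h$, the Freudenthal mesh satisfies
$ch\le\beta(V_h,P_0)\le Ch$. With or without Dirichlet conditions, $\beta(V_h,P_0)\le C(h+\delta)$
on any mesh that contains a $\delta$-perturbation of the Freudenthal mesh of a fixed subcube. In
the second bound $C$ depends on the subcube.
\end{proposition}
\begin{proof}
\emph{Upper bounds.} We may assume that $h$ and $\delta$ are small. Let $\zeta$ equal $1,-1,0$ on
the cells of class $1,2,3$. It has mean zero on each cube of the grid. It is invariant under the
reflection in $x_e$, which changes the sign of $r_e(\zeta)$, so $r_e(\zeta)=0$ for every edge of
the infinite mesh. Fix a smooth $\chi\not\equiv0$ with compact support in the subcube, and let
$q=\zeta\,\Pi_0\chi$. By \eqref{eq:edge}, $(\zeta,\Div I_h(\chi v))=0$ for $v\in V_h$. Therefore
\[
(q,\Div v)=\bigl(\zeta(\Pi_0\chi-\chi),\Div v\bigr)+\bigl(\zeta,\Div(\chi v-I_h(\chi v))\bigr)
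-(\zeta,\nabla\chi\cdot v).
\]
Each term is at most $Ch$ times the $H^1$ norm of $v$ on the subcube. For the second term we use
the interpolation estimate, the vanishing of the third derivatives of $v$ and an inverse
inequality. For the third we use Poincar\'e's inequality on each cube. Moreover $\norm{q}\ge c$,
and the mean of $q$ is $O(h)$. This proves $\beta\le Ch$.

Now move the vertices by at most $C\delta h$, keeping the cell values of $q$ and the nodal values
of $v$. The norms change by bounded factors, and $(q,\Div v)$ changes by at most
$C\delta\norm{q}\norm{v}_1$. Hence $\beta\le C(h+\delta)$.

\emph{Lower bound.} Extend $q\in P_0$ by zero to the infinite mesh. Let $e$ be a diagonal of a
square of the grid, with edge vector $t_e$. It is surrounded by four cells, with values
$q_1,\dots,q_4$ in cyclic order. Their remaining vertices are $x_e\pm z_1$ and $x_e\pm z_2$, where
$t_e,z_1,z_2$ are linearly independent and of length comparable to $h$. With a suitable labelling,
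\eqref{eq:link} reads
\[
\pm6r_e(q)=t_e\times\bigl((q_1-q_3)(z_2-z_1)+(q_4-q_2)(z_1+z_2)\bigr).
\]
So the values of $q$ on two cells that are exchanged by the reflection in $x_e$ differ by at most
$Ch^{-2}\abs{r_e(q)}$.

Every cell has two such edges, and the two reflections compose to a translation by
$\pm h(e_i+e_k)$. They arrange the cells in straight chains. Each chain has at most $C/h$ members
in $\Omega$, and each edge serves two chains. Summing differences along the chains from outside
$\Omega$, where $q=0$, we get
\[
\norm{q}^2\le Ch^3\sum_Tq_T^2\le Ch^{-3}\sum_e\abs{r_e(q)}^2 .
\]
Only edges of the mesh of $\overline\Omega$ contribute. Let $v\in V_h$ have the values $r_e(q)$ at
the edge midpoints and vanish at the vertices. Then $(q,\Div v)=\sum_e\abs{r_e(q)}^2$ and
$\norm{v}_1^2\le Ch\sum_e\abs{r_e(q)}^2$. It follows that $(q,\Div v)\ge ch\norm{q}\norm{v}_1$.
\end{proof}

\end{document}
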